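\documentclass[a4paper,12pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Minimax rates and polar points for the invariant density of possibly degenerate jump-diffusions with unknown jump intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation, at a point $x$, of the invariant density of a continuously observed jump-diffusion on $\R^d$. The coefficients are smooth, the L\'evy noise is arbitrary, and no ellipticity, hypoellipticity or reversibility is assumed. The jump intensities and the drift in the directions of the Brownian noise are unknown. The process is stationary with summable mixing, and near $x$ its density is positive and H\"older of order $\beta\ge1$. When the constant defining this class is large enough, we prove that the minimax quadratic risk is of order $h_T^{2\beta}$, where $Th_T^{2\beta+d}=G(h_T)$ and $G(h)$ is the mean time that the process started at $x$ spends within distance $h$ of $x$ before time one. The rate is attained by a kernel estimator which uses no knowledge of the coefficients or of the noise. It follows that, in this model, the parametric rate $\frac1T$ is attainable if and only if the process hits $x$ with positive probability. We compute the rate for elliptic, finite variation, stable and kinetic equations.
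\end{abstract}

\noindent{\bf Keywords:} Minimax risk, invariant density estimation, L\'evy driven SDE, degenerate noise, polar point, Castellana--Leadbetter condition

\section{Introduction}

Many stochastic models with jumps lack a full Brownian component. In mechanics the noise acts on the velocity only, in finance the volatility may move only by drift and jumps, and models of storage or of neurons are often piecewise deterministic. The long run behaviour of such a system is described by its invariant density, and one would like to know how accurately a trajectory determines it.

We consider a stationary process $X$ on $\R^d$ which solves
\begin{equation}\label{model}
dX_t=(b+a\theta)(X_t)\,dt+a(X_t)\,dW_t+\int\gamma(X_{t^-})z\,\big(\nu(dt,dz)-F(dz)dt\big)+dJ_t .
\end{equation}
Here $W$ is a Brownian motion, $F$ is a L\'evy measure describing the small jumps, and the point measure $\nu$ has intensity $\kappa(X_{t^-},z)F(dz)dt$. The term $J$ collects the remaining jumps, which lead from $y$ to $dy'$ at a finite rate $n(y,dy')$. The smooth coefficients $b,a,\gamma$ and the measure $F$ are fixed, and $\vt=(\theta,\kappa,n)$ is unknown. From the path $(X_t)_{t\in[0,T]}$ we want to estimate the invariant density $\mu$ at a point $x$.

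Castellana and Leadbetter \cite{CL} discovered that a continuous record can give the quadratic risk $\frac1T$ in this nonparametric problem. Their sufficient condition asks, essentially, that the difference between the density of $(X_0,X_u)$ and $\mu\otimes\mu$ have a supremum norm which is integrable in $u$. Weaker sufficient conditions and the link with local times are in \cite{BD} and \cite{CM}, and slower rates over large classes of mixing processes are in \cite{BB}.

For stochastic differential equations, the rates have been found one model at a time. Scalar diffusions are treated in \cite{Kut}, and multivariate elliptic ones in \cite{DR}, \cite{Str} and \cite{AG2}. Elliptic diffusions with jumps are studied in \cite{AG1}, \cite{Amo} and \cite{DST}. Our starting point is the work of Amorino and Nualart \cite{AN}, who asked whether jumps deteriorate the rate. In the elliptic scalar case they showed that they do not, by checking a weak form of the Castellana--Leadbetter condition. They also gave lower bounds for $d\le2$, for constant $a$ and $\gamma$ and a finite L\'evy measure. Once ellipticity is lost, new exponents appear and they depend on $x$. This was shown by Delattre, Gloter and Yoshida \cite{DGY} for planar kinetic diffusions; see also the upper bounds of \cite{ADGL} for Hawkes-diffusion systems. These results mostly rest on transition density estimates, and on formulas for a drift with a given invariant density, which are particular to each model.

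In this paper we show that a single formula gives the rate for all equations \eqref{model}. Let $G(h)$ be the mean time that the process started at $x$ spends within distance $h$ of $x$ during $[0,1]$. Its order of magnitude does not depend on $\vt$. Consider the class of bounded parameters $\vt$ for which $X$ has summable mixing coefficients and $\mu$ is, near $x$, bounded below and H\"older of order $\beta\ge1$. If the constant defining this class is large enough, then the minimax risk is of order
$$
h_T^{2\beta},\qquad\text{where}\qquad Th_T^{2\beta+d}=G(h_T).
$$
The L\'evy measure is arbitrary, $a$ and $\gamma$ may vanish, and $X$ need not have transition densities. A kernel estimator attains this rate with a bandwidth obtained by counting the visits of the path to small balls.

In this model we can therefore replace the sufficient conditions for the parametric rate by a necessary and sufficient one: \emph{the rate $\frac1T$ is attainable at $x$ exactly when $X$ hits $x$ with positive probability.} We can also answer the question of \cite{AN} without ellipticity. The answer is not monotone in the activity of the jumps, as the scalar equation $d\xi_t=b_0(\xi_t)dt+dZ_t$ with $\alpha$-stable noise shows when it is taken as the fixed part of \eqref{model}:
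\begin{center}
\begin{tabular}{l|c}
noise and drift & minimax risk\\ \hline
$\alpha>1$ & $1/T$\\
$\alpha=1$, asymmetric jumps & $1/T$\\
$\alpha=1$, symmetric jumps & $(\log T)/T$\\
$\alpha<1$, $b_0(x)\ne0$ & $1/T$\\
$\alpha<1$, $b_0(x)=0$ & $T^{-2\beta/(2\beta+1-\alpha)}$
\end{tabular}
\end{center}

The main difficulty is the lower bound. One has to raise $\mu(x)$ at the smallest cost in entropy and keep $\mu$ smooth, although the process is neither reversible nor regularising. We add to $\mu$ the sum of the forward and the backward potential of a small ball. This is a linearised form of the tilting behind the large deviations of occupation measures \cite{DV}. As in \cite{DGY}, \cite{Amo} and \cite{AN}, we then solve the stationary adjoint equation for the parameters. The singular parts of the two potentials cancel in that equation, and the rest is absorbed by the intensity of the large jumps. All the estimates come from the stochastic flow.

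Section \ref{S2} contains the assumptions and the statements. Section \ref{S3} gathers the estimates on sojourn times and potentials, and Section \ref{S4} proves the theorems. The positive constants $c$ and $C$ may vary between occurrences. They never depend on $T$ or $h$, and they are uniform over the class of parameters under consideration. We write $f\asymp g$ when $cg\le f\le Cg$.

\section{Model assumptions and main results}\label{S2}

Fix $d\ge1$ and $x\in\R^d$. Let $B_h$ be the closed ball of centre $x$ and radius $h$, and let $D=B_1$. We make the following assumptions.
\begin{enumerate}
\item[{\bf A1}] The functions $b:\R^d\to\R^d$ and $a,\gamma:\R^d\to\R^d\otimes\R^d$ are $C^\infty$, with bounded derivatives of every order $\ge1$. Moreover, $a$ and $\gamma$ are bounded.
\item[{\bf A2}] $F$ is a measure on $\R^d\setminus\{0\}$, possibly zero, with bounded support and $\int|z|^2F(dz)<\infty$. For $z$ in its support, the map $y\mapsto\gamma(y)z$ is bounded by $\frac14$ and is $\frac12$-Lipschitz.
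\end{enumerate}
Assumption {\bf A2} excludes no L\'evy measure. It holds for the restriction of any L\'evy measure to a small ball, and the other jumps can be placed in $n$ after adjusting $b$. The radius of $D$ is also immaterial, since space can be dilated.

With $\Delta_zv(y)=v(y+\gamma(y)z)-v(y)$, set
$$
Lv=b\cdot\nabla v+\tfrac12\tr(aa^T\nabla^2v)+\int\big(\Delta_zv-\gamma z\cdot\nabla v\big)F(dz).
$$
The generator of \eqref{model} is
\begin{equation*}
\begin{split}
L_\vt v(y)=Lv(y)&+\theta(y)\cdot a^T(y)\nabla v(y)+\int\Delta_zv(y)\,(\kappa(y,z)-1)F(dz)\\
&+\int(v(y')-v(y))\,n(y,dy').
\end{split}
\end{equation*}
For $K\ge1$, let $\cP(K)$ be the set of measurable $\vt=(\theta,\kappa,n)$ such that, for all $y$ and $z$,
$$
|\theta(y)|\le K,\quad K^{-1}\le\kappa(y,z)\le K,\quad\int(\kappa(y,z)-1)^2F(dz)\le K,\quad n(y,\R^d)\le K .
$$
Let $\xi$ be the strong solution of \eqref{model} for $\vt=(0,1,0)$, whose generator is $L$. For $\vt\in\cP(K)$, the process $X$ is built from $\xi$ in the usual way: a Girsanov transformation produces $\theta$ and $\kappa$, and then the jumps of $n$ are inserted (see \cite[Chapter III]{JS} and \cite[Section 4.10]{EK}). It is a non-explosive, c\`adl\`ag, quasi-left-continuous strong Markov process which solves the martingale problem for $L_\vt$. We denote its semigroup by $Q^\vt_t$, and its law when started at $y$ by $\PP^\vt_y$.

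Let $\beta\ge1$, and let $\ell$ be the largest integer strictly below $\beta$. The norm $\|f\|_\beta$ is the sum of the suprema on $D$ of the derivatives of $f$ of order $0,\dots,\ell$ and of the $(\beta-\ell)$-H\"older constant of $\nabla^\ell f$ on $D$. We say that $\vt\in\cP(K)$ belongs to $\Sigma(\beta,K)$ if $X$ has an invariant probability $\pi_\vt$, with a density $\mu_\vt$ on $D$, such that
\begin{equation}\label{class}
\|\mu_\vt\|_\beta\le K,\qquad\inf_D\mu_\vt\ge K^{-1},\qquad\sum_{k\ge0}\sup_{y\in D}\|Q^\vt_k(y,\cdot)-\pi_\vt\|\le K .
\end{equation}
Here $\|\sigma\|=|\sigma|(\R^d)$ is the total variation norm. We write $\PP^\vt$ and $\E^\vt$ for the stationary law and its expectation. The minimax risk is
$$
\cR_T(\beta,K)=\inf_{\tilde\mu_T}\ \sup_{\vt\in\Sigma(\beta,K)}\E^\vt\big[(\tilde\mu_T-\mu_\vt(x))^2\big],
$$
where $\tilde\mu_T$ runs over all measurable functions of $(X_t)_{t\in[0,T]}$.

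The rate is expressed through the mean sojourn time
$$
G(h)=\E\Big[\int_0^1\1_{B_h}(\xi_t)\,dt\ \Big|\ \xi_0=x\Big],\qquad 0<h\le1 .
$$
For $T\ge1$, let $h_T$ be the smallest positive solution of
\begin{equation}\label{hT}
Th^{2\beta+d}=G(h).
\end{equation}
It exists and tends to zero as $T\to\infty$, by Proposition \ref{hit} below.

Let $\mathbb K$ be a bounded function supported in the unit ball, with integral one and with vanishing moments of orders $1,\dots,\ell$. The kernel estimator is
$$
\hat\mu_{h,T}=\frac1{Th^d}\int_0^T\mathbb K\Big(\frac{x-X_t}{h}\Big)dt .
$$
Let $N_T(h)$ be the number of intervals $[k,k+1]\subset[0,T]$, with $k$ an integer, during which $X$ visits $B_h$. We select
$$
\hat h=\min\big\{h\in\{1,\tfrac12,\tfrac14,\dots\}:\ h^{2\beta}N_T(h)\ge1\big\},
$$
with $\hat h=1$ if this set is empty. Let $\hat\mu_T$ be the projection of $\hat\mu_{\hat h,T}$ on $[0,K]$. This estimator does not involve $b$, $a$, $\gamma$ or $F$.

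\begin{theorem}\label{upper}
Assume {\bf A1}--{\bf A2}, and let $\beta\ge1$ and $K\ge1$. There is $C>0$ such that, for all $\vt\in\Sigma(\beta,K)$, $T\ge1$ and $h\le1$,
\begin{equation}\label{up1}
\E^\vt\big[(\hat\mu_{h,T}-\mu_\vt(x))^2\big]\le C\Big(h^{2\beta}+\frac{G(h)}{Th^d}\Big)
\end{equation}
and
\begin{equation}\label{up2}
\E^\vt\big[(\hat\mu_T-\mu_\vt(x))^2\big]\le Ch_T^{2\beta}.
\end{equation}
\end{theorem}

The matching lower bound is local. We call $\vt_0=(\theta_0,\kappa_0,n_0)$ \emph{regular} if it belongs to $\Sigma(\beta,K_0)$ for some $K_0$ and satisfies the next two conditions.
\begin{enumerate}
\item[{\bf R1}] There are $c_0>0$ and a probability measure $\eta$ such that $n_0(y,\cdot)\ge c_0\eta$ for all $y\in D$.
\item[{\bf R2}] There is a function $V\ge1$, bounded on $D$ and $\pi_{\vt_0}$-integrable, such that $|Q^{\vt_0}_k(y,\cdot)-\pi_{\vt_0}|(V)\le Ce^{-ck}V(y)$ for all $y\in\R^d$ and all integers $k\ge0$.
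\end{enumerate}
Condition {\bf R2} is the usual geometric ergodicity. For an ordinary L\'evy driven equation, {\bf R1} holds after a dilation as soon as $\gamma(x)$ is invertible and the L\'evy measure has a density bounded below on some open set. Proposition \ref{exist} shows that regular parameters exist for every $(b,a,\gamma,F)$.

When $n'(y,\cdot)\ll n(y,\cdot)$ for all $y$, we measure the distance from $\vt'$ to $\vt$ by the function of $y$
$$
I_{\vt'|\vt}=|\theta'-\theta|^2+\int\frac{(\kappa'-\kappa)^2}{\kappa}\,dF+\int\Big(\frac{dn'}{dn}-1\Big)^2dn .
$$

\begin{theorem}\label{lower}
Assume {\bf A1}--{\bf A2}, let $\beta\ge1$, and let $\vt_0$ be regular. There is $K_1$ with the following property. For $\delta>0$, let $\Sigma_\delta$ be the set of $\vt\in\Sigma(\beta,K_1)$ which coincide with $\vt_0$ for $y\notin D$ and satisfy $\|I_{\vt|\vt_0}\|_\infty\le\delta$. Then there are $c>0$ and $T_0$ such that, for $T\ge T_0$,
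$$
\inf_{\tilde\mu_T}\ \sup_{\vt\in\Sigma_\delta}\E^\vt\big[(\tilde\mu_T-\mu_\vt(x))^2\big]\ge c\,h_T^{2\beta}.
$$
\end{theorem}

These two bounds lead to our main result.

\begin{theorem}\label{main}
Assume {\bf A1}--{\bf A2} and let $\beta\ge1$. For every sufficiently large $K$,
$$
\cR_T(\beta,K)\asymp h_T^{2\beta}\qquad\text{as }T\to\infty,
$$
and the following statements are equivalent.
\begin{enumerate}
\item[\textnormal{(i)}] $\cR_T(\beta,K)\asymp\frac1T$.
\item[\textnormal{(ii)}] $G(h)=O(h^d)$ as $h\to0$.
\item[\textnormal{(iii)}] For one, and then for every, $\vt\in\Sigma(\beta,K)$, the point $x$ is non-polar, in the sense that $\PP^\vt(X_t=x\text{ for some }t\ge0)>0$.
\end{enumerate}
When they fail, $T\,\cR_T(\beta,K)\to\infty$.
\end{theorem}

Thus $G(h)\asymp h^s$ gives the rate $T^{-2\beta/(2\beta+d-s)}$, and $G(h)\asymp h^d\log\frac1h$ gives the rate $\frac{\log T}T$. In the next statement the large jumps of the noise are understood to be placed in $n$. When $\int|z|F(dz)<\infty$, we write $b_0=b-\gamma\int zF(dz)$ for the drift of the equation with uncompensated jumps.

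\begin{theorem}\label{examples}
In the setting of Theorem \ref{main}, the order of $\cR_T(\beta,K)$ is as follows.
\begin{enumerate}
\item[\textnormal{(a)}] If $a(x)$ is invertible, then for any $\gamma$ and $F$ it is $\frac1T$ for $d=1$, $\frac{\log T}T$ for $d=2$, and $T^{-2\beta/(2\beta+d-2)}$ for $d\ge3$.
\item[\textnormal{(b)}] If $a=0$, $\int|z|F(dz)<\infty$ and $b_0(x)\ne0$, it is $T^{-2\beta/(2\beta+d-1)}$.
\item[\textnormal{(c)}] Let $a=0$ and $\gamma=\mathrm{Id}$. Let the noise have a nonzero $\alpha$-stable L\'evy measure, $0<\alpha<2$, which is rotation invariant if $d\ge2$.
\begin{itemize}
\item If $d=1<\alpha$, the order is $\frac1T$.
\item If $d=1=\alpha$, it is $\frac{\log T}T$ when the L\'evy measure is symmetric and $\frac1T$ otherwise.
\item If $1\le\alpha<d$, or if $\alpha<1$ and $b_0(x)=0$, it is $T^{-2\beta/(2\beta+d-\alpha)}$.
\end{itemize}
\item[\textnormal{(d)}] Let $d=2$, $d\xi^1_t=\xi^2_t\,dt$ and $d\xi^2_t=b_2(\xi_t)dt+dZ_t$, where $Z$ is symmetric $\alpha$-stable with $1<\alpha\le2$. At $x=(x_1,x_2)$ the order is $T^{-2\beta/(2\beta+1/\alpha)}$ if $x_2\ne0$, and $T^{-2\beta/(2\beta+2/(\alpha+1))}$ if $x_2=0$.
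\end{enumerate}
\end{theorem}

The rates in (a) are those known for elliptic models (\cite{AN}, \cite{Amo}, \cite{AG2}), and for $\alpha=2$ the exponents in (d) are those of \cite{DGY}. The dichotomy at $\alpha=1$ reflects the fact that asymmetric Cauchy processes hit points while the symmetric one does not (\cite{PS}, \cite{Kes}).

\begin{remark}
Our alternatives change the jump intensities. Theorem \ref{lower} therefore says nothing about the smaller model in which only the drift is unknown, which is the one used for the lower bounds of \textnormal{\cite{AN}}, \textnormal{\cite{Amo}} and \textnormal{\cite{DGY}}. We also restrict ourselves to isotropic smoothness, whereas those papers allow anisotropic classes.
\end{remark}

\section{Preliminary results}\label{S3}

Assumptions {\bf A1}--{\bf A2} are in force from now on. We begin with the form of Girsanov's theorem that we need.

\begin{lemma}\label{gir}
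Let $\vt,\vt'\in\cP(K)$, and suppose that $I=I_{\vt'|\vt}$ is bounded. On $[0,t]$, the law $\PP^{\vt'}_y$ has a density $H_t$ with respect to $\PP^\vt_y$, and
$$
\E^\vt_y[H_t^2]\le e^{t\|I\|_\infty},\qquad\E^{\vt'}_y[\log H_t]\le\E^{\vt'}_y\int_0^tI(X_s)\,ds .
$$
\end{lemma}

\begin{proof}
On the space which carries the Brownian motion and the two families of jumps, the density is the stochastic exponential of a martingale with predictable bracket $\int_0^tI(X_s)ds$; see \cite[Chapter III]{JS}. Its square is the exponential of this bracket times a nonnegative local martingale, which gives the first bound. The second follows from $u\log u-u+1\le(u-1)^2$. By Jensen's inequality, both bounds persist when only $X$ is observed.
\end{proof}

We shall treat $L$ and its adjoint $L^*$ for Lebesgue measure together. Both have the form
\begin{equation}\label{form}
\cM v=\tilde b\cdot\nabla v+\tfrac12\tr(aa^T\nabla^2v)+\tilde c\,v+\int\big[j\,(v(\cdot+e)-v)-e\cdot\nabla v\big]F(dz).
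\end{equation}
Here $\tilde b$ satisfies the condition imposed on $b$ in {\bf A1}, and $\tilde c\in C_b^\infty$. The functions $e(y,z)$ and $j(y,z)-1$ are $O(|z|)$ together with all their $y$-derivatives, uniformly in $y$. Moreover $j>0$ and $|e|\le\frac14$.

For $L$ this is clear, with $e=\gamma z$, $j=1$ and $\tilde c=0$. For $L^*$, note that $\phi_z(y)=y+\gamma(y)z$ is a diffeomorphism by {\bf A2}. With $e=\phi_z^{-1}(y)-y$ and $j=\det\nabla\phi_z^{-1}(y)$, a change of variables gives
$$
L^*v=\tfrac12\sum_{i,k}\partial_i\partial_k\big((aa^T)_{ik}v\big)-\dv(bv)+\int\big[j\,v(\cdot+e)-v+\dv(v\gamma z)\big]F(dz).
$$
The last integrand exceeds the one in \eqref{form} by $(j-1+\dv(\gamma z))v+(e+\gamma z)\cdot\nabla v$. These two coefficients and their $y$-derivatives are $O(|z|^2)$, so their integrals can be included in $\tilde c$ and $\tilde b$.

Let $\tilde N$ be a compensated Poisson measure with intensity $F(dz)dt$. To $\cM$ we associate the solution $(Y^y,M^y)$, started at $(y,1)$, of
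\begin{align*}
dY_t&=\tilde b(Y_t)dt+a(Y_t)dW_t+\int e(Y_{t^-},z)\tilde N(dt,dz),\\
dM_t&=M_{t^-}\Big(\tilde c(Y_t)dt+\int(j(Y_{t^-},z)-1)\tilde N(dt,dz)\Big).
\end{align*}
Then $M>0$, and by It\^o's formula $v\mapsto\E[M^y_tv(Y^y_t)]$ is a semigroup with generator $\cM$. For $\cM=L$ we have $Y=\xi$ and $M=1$. We use the standard theory of stochastic flows \cite[Chapter 3]{Kun}: the solution is smooth in $y$, and for all $k\ge0$ and $p\ge2$,
\begin{equation}\label{flow}
\sup_y\E\sup_{s\le t}\big(|\nabla_y^{k+1}Y^y_s|^p+|\nabla_y^kM^y_s|^p\big)\le C_{k,p}\,e^{C_{k,p}t}.
\end{equation}

For a closed ball $A$, put $S_\tau(A)=\sup_y\E\int_0^\tau\1_A(Y^y_t)dt$, and let $S_\cM(h)=S_1(B_h)$. The Markov property gives Kac's inequality
\begin{equation}\label{kac}
\E\Big[\Big(\int_t^{t+\tau}\1_A(Y^y_s)ds\Big)^2\Big]\le2S_\tau(A)^2,\qquad t\ge0 .
\end{equation}
Thus an event of small probability carries only a small part of a nearly maximal sojourn time, however small the ball is. The next lemma exploits this, and it plays the role of a Harnack inequality.

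\begin{lemma}\label{soj}
Let $\cM\in\{L,L^*\}$ and $R>0$. There are $\tau\in(0,1]$ and $c>0$ such that, for $h\le1$ and $y\in B_{h/4}$,
$$
\E\Big[\1_{\Omega_y}\int_0^\tau\1_{B_{h/2}}(Y^y_t)dt\Big]\ge c\,S_\cM(h),
$$
where $\Omega_y=\{M^y_t\ge\frac12\text{ and }|Y^y_t-y|\le R\text{ for all }t\le\tau\}$.
\end{lemma}

\begin{proof}
Cover $B_h$ by $N(d)$ closed balls of radius $h/16$ with centres in $B_h$. By the Markov property, one of them, say $A$, satisfies $S_\cM(h)\le N(d)\lceil1/\tau\rceil S_\tau(A)$. By the strong Markov property at the entrance time of $A$, there is $y'\in A$ such that $U=\int_0^\tau\1_A(Y^{y'}_t)dt$ has mean at least $S_\tau(A)/2$.

Since the coefficients are Lipschitz, Doob's inequality and Gronwall's lemma give
$$
\E\sup_{t\le\tau}|(Y^y_t-y)-(Y^{y'}_t-y')|^2\le C\tau|y-y'|^2\le C\tau h^2
$$
and $\E\sup_{t\le\tau}(|M^y_t-1|^2+|Y^y_t-y|^2)\le C\tau$. Let $\Omega'$ be the part of $\Omega_y$ on which $|(Y^y_t-y)-(Y^{y'}_t-y')|\le h/8$ for all $t\le\tau$. We can fix $\tau$, independently of $h$, $y$ and $y'$, so that $\PP(\Omega')\ge\frac{31}{32}$. By \eqref{kac} and the Cauchy--Schwarz inequality,
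$$
\E[U\1_{\Omega'}]\ge\tfrac12S_\tau(A)-\tfrac14S_\tau(A).
$$
On $\Omega'$, if $t\le\tau$ and $Y^{y'}_t\in A$, then $|Y^{y'}_t-y'|\le h/8$. Hence $|Y^y_t-y|\le h/4$, and so $Y^y_t\in B_{h/2}$. The lemma follows.
\end{proof}

Taking $\cM=L$ and $y=x$, we obtain $G(h/2)\asymp G(h)\asymp S_L(h)$. We now show that the unknown parameter does not change the order of the sojourn time.

\begin{lemma}\label{comp}
For $\vt\in\cP(K)$ and $h\le1$,
$$
\sup_{y\in\R^d}\E^\vt_y\int_0^1\1_{B_h}(X_t)dt\le CG(h),\qquad\inf_{y\in B_{h/4}}\E^\vt_y\int_0^1\1_{B_h}(X_t)dt\ge cG(h).
$$
\end{lemma}

\begin{proof}
Suppose first that $n=0$. The upper bound follows from Lemma \ref{gir}, \eqref{kac} and the Cauchy--Schwarz inequality. Let $y\in B_{h/4}$. By Lemma \ref{soj}, \eqref{kac} and the Paley--Zygmund inequality, the event $A=\{\int_0^1\1_{B_h}(X_t)dt\ge cG(h)\}$ has probability at least $c'>0$ for the parameter $(0,1,0)$. Lemma \ref{gir}, with the two parameters exchanged, gives $c'\le C\,\PP^\vt_y(A)^{1/2}$. This proves the lower bound.

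In general, $X$ evolves between the jumps of $n$ as the process with parameter $(\theta,\kappa,0)$, killed at a rate at most $K$. The mean number of these jumps in $[0,1]$ is at most $K$, so the upper bound is multiplied by at most $1+K$. Keeping only the paths without such a jump multiplies the lower bound by at least $e^{-K}$.
\end{proof}

\begin{remark}\label{local}
By Lemma \ref{comp}, the order of $G$ is unchanged when jumps of bounded total rate are added or removed. It is also unchanged when $b$ and $a$ are modified outside a neighbourhood of $x$, subject to {\bf A1}. Indeed, for small $R$ the two solutions started at $x$ agree up to time $\tau$ on the event $\Omega_x$ of Lemma \ref{soj}.
\end{remark}

Let $\cD$ be the algebra of $C^2$ functions which are $O(|y|^{-d-2})$ together with their first two derivatives. Let $\langle\cdot,\cdot\rangle$ be the scalar product for Lebesgue measure. The identity $\langle Lv,v'\rangle=\langle v,L^*v'\rangle$ holds when $v,v'\in\cD$, and also when one of them is in $\cD$ and the other is constant. Define
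\begin{equation}\label{gamma}
\Gamma(v,v')=L(vv')-vLv'-v'Lv=a^T\nabla v\cdot a^T\nabla v'+\int\Delta_zv\,\Delta_zv'\,F(dz).
\end{equation}
With the functions $e$ and $j$ of $L^*$, define also
$$
\Gamma^*(v,v')=a^T\nabla v\cdot a^T\nabla v'+\int j\,(v(\cdot+e)-v)(v'(\cdot+e)-v')F(dz).
$$
We abbreviate $\Gamma(v)=\Gamma(v,v)$ and $\Gamma^*(v)=\Gamma^*(v,v)$. A change of variables shows that $\int\Gamma^*(v)=\int\Gamma(v)$. We set $\|v\|_L^2=\int(v^2+\Gamma(v))$.

Fix a smooth function $g$ with $\1_{\{|y|\le1/2\}}\le g(y)\le\1_{\{|y|\le1\}}$, and put $g_h=g((\cdot-x)/h)$.

\begin{lemma}\label{pot}
Let $\lambda$ be large enough. For $\cM\in\{L,L^*\}$ and $\varphi\in C_c^\infty$, the function
$$
U^\cM\varphi(y)=\E\int_0^\infty e^{-\lambda t}M^y_t\varphi(Y^y_t)\,dt
$$
belongs to $\cD$ and solves $(\lambda-\cM)U^\cM\varphi=\varphi$. Let $w=U^Lg_h$ and $w^*=U^{L^*}g_h$, where $h\le1$. Then, for $v\in\{w,w^*\}$ and with constants depending on $\lambda$,
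\begin{gather}
\|\nabla^kv\|_\infty\le Ch^{-k}G(h)\quad(0\le k\le\ell+3),\qquad v(x)\ge cG(h),\label{pot1}\\
v\ge0,\qquad\int v\le Ch^d,\qquad\|v\|_L^2\le2\langle g_h,w\rangle=2\langle g_h,w^*\rangle\asymp h^dG(h).\label{pot2}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{flow}, for large $\lambda$ we may differentiate $\ell+3$ times under the integral, and the derivatives are bounded. The equation follows from the semigroup property and It\^o's formula. For $q>0$, the function $\omega_q(y)=(1+|y|^2)^{-q/2}$ satisfies
\begin{equation}\label{omega}
|\cM\omega_q|\le C_q\,\omega_q ,
\end{equation}
because $\tilde b$ grows at most linearly and the jumps are bounded. Hence $\E[M^y_t\omega_q(Y^y_t)]\le e^{C_qt}\omega_q(y)$. With $q=3(d+2)$ and $\lambda>C_q$, we get $U^\cM\varphi=O(|y|^{-3(d+2)})$. Interpolating on unit balls with the bounded third derivative shows that $U^\cM\varphi\in\cD$.

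Let $v=U^\cM g_h$. By the chain rule,
$$
\big|\nabla_y^k\big(M^y_tg_h(Y^y_t)\big)\big|\le h^{-k}\,\Xi_t\,\1_{B_h}(Y^y_t),
$$
where $\Xi_t$ is a polynomial, independent of $h$, in the quantities controlled by \eqref{flow}. We apply the Cauchy--Schwarz inequality and \eqref{kac} on each interval $[i,i+1]$. For large $\lambda$ this gives
$$
|\nabla^kv(y)|\le h^{-k}\sum_{i\ge0}e^{-\lambda i}\Big(\E\sup_{t\le i+1}\Xi_t^2\Big)^{1/2}\sqrt2\,S_\cM(h)\le Ch^{-k}S_\cM(h).
$$
Lemma \ref{soj} gives $v\ge cS_\cM(h)$ on $B_{h/4}$. Since $v\ge0$, it follows that $\langle g_h,v\rangle\asymp h^dS_\cM(h)$. On the other hand,
$$
\langle g_h,w\rangle=\langle(\lambda-L^*)w^*,w\rangle=\langle w^*,g_h\rangle .
$$
Therefore $S_{L^*}(h)\asymp S_L(h)\asymp G(h)$. This proves \eqref{pot1} and the last two relations in \eqref{pot2}.

The function $L^*1$ is bounded, and we take $\lambda\ge1+\|L^*1\|_\infty$. The identities $\int g_h=\int(\lambda-L^*1)w=\lambda\int w^*$ bound the two masses. Finally, integrating \eqref{gamma} gives, for every $v\in\cD$,
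$$
2\langle v,(\lambda-L)v\rangle=\int\Gamma(v)+\int(2\lambda-L^*1)v^2\ge\|v\|_L^2 .
$$
For $v=w$ and for $v=w^*$, the left side equals $2\langle g_h,v\rangle$.
\end{proof}

The following lemma is a version of Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}. We give a proof because our parameters are only measurable.

\begin{lemma}\label{inv}
Let $\vt\in\cP(K)$. A probability measure $\pi$ such that $\pi(L_\vt v)=0$ for all $v\in\cD$ is invariant for $X$.
\end{lemma}

\begin{proof}
Let $\lambda\ge27K^2$ be as in Lemma \ref{pot}, and put $\pi'=\lambda\int_0^\infty e^{-\lambda t}\pi Q^\vt_t\,dt$. By Dynkin's formula and the hypothesis,
\begin{equation}\label{inv1}
\pi'((\lambda-L_\vt)v)=\lambda\pi(v)=\pi((\lambda-L_\vt)v),\qquad v\in\cD .
\end{equation}
In this proof $\|\cdot\|_2$ is the norm of $L^2(\pi+\pi')$. Let $A=L_\vt-L$ and $\Gamma_\vt(v)=L_\vt(v^2)-2vL_\vt v$. The Cauchy--Schwarz inequality gives $|Av|^2\le3K^2\Gamma_\vt(v)$.

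Take $\varphi\in C_c^\infty$ and $v=U^L\varphi$. Then $(\lambda-L_\vt)v=\varphi-Av$, and so
$$
(\lambda-L_\vt)(v^2)=2v(\varphi-Av)-\lambda v^2-\Gamma_\vt(v).
$$
By \eqref{inv1}, this function has a nonnegative integral under $\pi+\pi'$. Hence
$$
\lambda\|v\|_2^2+\frac{\|Av\|_2^2}{3K^2}\le2\|v\|_2(\|\varphi\|_2+\|Av\|_2)\le\lambda\|v\|_2^2+\frac{(\|\varphi\|_2+\|Av\|_2)^2}{\lambda},
$$
which yields $\|Av\|_2\le\frac12\|\varphi\|_2$.

Let $f$ be the density of $\pi-\pi'$ with respect to $\pi+\pi'$. By \eqref{inv1}, $f$ is orthogonal to $\varphi-Av$. Thus $|\int f\varphi\,d(\pi+\pi')|\le\frac12\|f\|_2\|\varphi\|_2$. Since $C_c^\infty$ is dense in $L^2(\pi+\pi')$, we get $f=0$. So $\pi'=\pi$ for all large $\lambda$, and uniqueness of Laplace transforms gives $\pi Q^\vt_t=\pi$.
\end{proof}

\begin{proposition}\label{exist}
For every $\beta\ge1$ there is a regular parameter.
\end{proposition}

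\begin{proof}
Let $\mu\in\cD$ be the probability density proportional to $\omega_{d+2}$. By \eqref{omega}, there is $\Lambda>0$ with $|L^*\mu|\le\Lambda\mu$. As $\int L^*\mu=0$, the function $\mu-\Lambda^{-1}L^*\mu$ is the density of a probability measure $\eta$. Take $\theta_0=0$, $\kappa_0=1$ and $n_0(y,\cdot)=\Lambda\eta$. For $v\in\cD$,
$$
\langle\mu,L_{\vt_0}v\rangle=\langle L^*\mu,v\rangle+\Lambda\big(\eta(v)-\langle\mu,v\rangle\big)=0,
$$
so $\mu$ is invariant by Lemma \ref{inv}. Two copies of the process can be coupled at the first jump of $n_0$. Hence $\|Q^{\vt_0}_t(y,\cdot)-\pi_{\vt_0}\|\le2e^{-\Lambda t}$ for all $y$. Conditions \eqref{class}, {\bf R1} and {\bf R2} follow, with $V=1$.
\end{proof}

We finally relate sojourn times to hitting probabilities. For $h\ge0$, let $\sigma_h=\inf\{t\ge0:X_t\in B_h\}$ and $p_\vt(h)=\PP^\vt(\sigma_h\le1)$.

\begin{proposition}\label{hit}
For $\vt\in\Sigma(\beta,K)$ and $0<h\le1$,
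$$
p_\vt(h)\asymp\frac{h^d}{G(h)},
$$
and $p_\vt(h)\downarrow p_\vt(0)$ as $h\downarrow0$. Moreover $G(h)\ge ch^d$. For $T\ge1$, equation \eqref{hT} has a smallest positive solution, and $cT^{-1/(2\beta)}\le h_T\le T^{-1/(2\beta+d)}$.
\end{proposition}

\begin{proof}
For $h>\frac14$ both sides of the first relation are of order one. For $h\le\frac14$, stationarity, the strong Markov property at $\sigma_h$ and Lemma \ref{comp} give
\begin{align*}
ch^d&\le\E^\vt\int_0^1\1_{B_h}(X_t)dt\le Cp_\vt(h)G(h),\\
Ch^d&\ge\E^\vt\int_0^2\1_{B_{4h}}(X_t)dt\ge cp_\vt(h)G(4h)\ge cp_\vt(h)G(h).
\end{align*}
As $h\downarrow0$, the times $\sigma_h$ increase to a limit $\sigma\le\sigma_0$. On $\{\sigma\le1\}$, quasi-left-continuity gives $X_\sigma=\lim X_{\sigma_h}=x$ almost surely. Hence $p_\vt(h)\downarrow p_\vt(0)$.

The class is not empty for large $K$, by Proposition \ref{exist}. Since $p_\vt\le1$, we get $G(h)\ge ch^d$. Also $G\le1$. So the infimum of the $h>0$ with $Th^{2\beta+d}\ge G(h)$ lies between the stated bounds. It solves \eqref{hT}, because $G$ is nondecreasing and the left side of \eqref{hT} is continuous.
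\end{proof}

\section{Proof of the main results}\label{S4}

\subsection{Proof of Theorem \ref{upper}}

We drop the index $\vt$, and write $\epsilon_k=\sup_{y\in D}\|Q_k(y,\cdot)-\pi\|$.

\vskip5pt
{\it Step 1: fixed bandwidth.} By Taylor's formula, the bias is at most $Ch^\beta$. Let $f=h^{-d}\mathbb K((x-\cdot)/h)$. By Lemma \ref{comp}, the function $\int_0^tQ_sf\,ds$ is bounded by $Ch^{-d}G(h)$ on $\R^d$ for every $t\le1$. Hence, for $y\in D$ and $t\le1$,
$$
\Big|\int_k^{k+t}(Q_sf(y)-\pi(f))ds\Big|=\Big|(Q_k(y,\cdot)-\pi)\Big(\int_0^tQ_sf\,ds\Big)\Big|\le C\epsilon_k\frac{G(h)}{h^d}.
$$
Since $\sum\epsilon_k\le K$ and $\pi(|f|)\le C$, it follows that
$$
\operatorname{Var}(\hat\mu_{h,T})=\frac2{T^2}\int_0^T\!\!\int_Df(y)\int_0^t(Q_sf(y)-\pi(f))\,ds\,\pi(dy)\,dt\le C\frac{G(h)}{Th^d}.
$$
This proves \eqref{up1}.

\vskip5pt
{\it Step 2: the number of visits.} Let $A_k$ be the event that $X$ visits $B_h$ during $[k,k+1]$, so that $A_0=\{\sigma_h\le1\}$. The distance $\|Q_t(y,\cdot)-\pi\|$ is nonincreasing in $t$. The strong Markov property at $\sigma_h$ thus gives $|\operatorname{Cov}(\1_{A_0},\1_{A_k})|\le p(h)\epsilon_{k-1}$ for $k\ge1$. With $m(h)=\E N_T(h)=\lfloor T\rfloor p(h)$, we obtain
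\begin{equation}\label{varN}
\operatorname{Var}N_T(h)\le Cm(h).
\end{equation}

\vskip5pt
{\it Step 3: the selected bandwidth.} By Proposition \ref{hit} and \eqref{hT}, $h_T^{2\beta}m(h_T)\asymp1$. The function $m$ is nondecreasing. So for large $T$ there are dyadic numbers $h_-<h_+\le1$, both of the order of $h_T$, such that
$$
h_-^{2\beta}m(h_-)\le\tfrac12,\qquad h_+^{2\beta}m(h_+)\ge2 .
$$
Chebyshev's inequality and \eqref{varN} give
$$
\PP\big(h_-^{2\beta}N_T(h_-)\ge1\big)+\PP\big(h_+^{2\beta}N_T(h_+)<1\big)\le Ch_-^{4\beta}m(h_-)+\frac C{m(h_+)}\le Ch_T^{2\beta}.
$$
On these two events the squared error of $\hat\mu_T$ is at most $K^2$. Outside them we have $h_-<\hat h\le h_+$, because $h^{2\beta}N_T(h)$ is nondecreasing in $h$. That range contains a bounded number of dyadic values, and for each of them the right side of \eqref{up1} is at most $Ch_T^{2\beta}$, since $G(h/2)\asymp G(h)$. This proves \eqref{up2} for large $T$. For bounded $T$ it is immediate, as $h_T^{2\beta}\ge c/T$. \qed

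\subsection{Proof of Theorem \ref{lower}}

We compare $\vt_0$ with one alternative $\vt_1$. Write $\pi_0$ and $\mu_0$ for $\pi_{\vt_0}$ and $\mu_{\vt_0}$. Let $T$ be so large that $h=h_T\le\frac14$. A small number $s\in(0,1)$ will be fixed independently of $T$. In Steps 1 to 4, the constants do not depend on $s$.

\vskip5pt
{\it Step 1: the perturbation of the density.} Fix a smooth function $\chi$ with $\1_{B_{1/4}}\le\chi\le\1_{B_{1/2}}$. Fix also a smooth probability density $\chi_1$, supported in $B_{1/2}$, with $\chi_1(x)=0$. With $w$ and $w^*$ as in Lemma \ref{pot}, set
$$
\varepsilon=\frac{sh^\beta}{G(h)},\qquad u=\varepsilon\chi w,\qquad u^*=\varepsilon\chi w^*,\qquad m_0=\int(u+u^*),
$$
and
$$
\rho=u+u^*-m_0\chi_1 .
$$
Then $\int\rho=0$. By \eqref{pot2} and the bound $G(h)\ge ch^d$, we have $0\le m_0\le C\varepsilon h^d\le Csh^\beta$. By \eqref{pot1}, $\|\nabla^k\rho\|_\infty\le Csh^{\beta-k}$ for $k\le\ell+1$. Interpolating between $k=\ell$ and $k=\ell+1$, and using the lower bound in \eqref{pot1}, we find
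\begin{equation}\label{rho}
\|\rho\|_\beta\le Cs,\qquad\rho(x)\ge csh^\beta .
\end{equation}

Next, define
$$
r=L^*u^*-Lu+uL^*1-m_0L^*\chi_1 .
$$
The jumps of $L$ and $L^*$ are at most $\frac14$, so $r$, $\Delta_zu$ and $\Gamma(u,v)$ vanish outside $D$. Integrating \eqref{gamma} gives $\int\Gamma(u,v)=\langle uL^*1-L^*u-Lu,v\rangle$. Therefore
\begin{equation}\label{key}
\langle\rho,Lv\rangle+\int\Gamma(u,v)=\langle r,v\rangle,\qquad v\in C^2 .
\end{equation}
The choice $v=1$ shows that $\int r=0$.

The product rule and the equations for $w$ and $w^*$ give
\begin{align*}
Lu&=\varepsilon\big[\chi(\lambda w-g_h)+wL\chi+\Gamma(\chi,w)\big],\\
L^*u^*&=\varepsilon\big[\chi(\lambda w^*-g_h)+w^*(L^*\chi-\chi L^*1)+\Gamma^*(\chi,w^*)\big].
\end{align*}
The two terms containing $g_h$ cancel in $r$. This is the reason for the choice of $\rho$. We bound $\Gamma(\chi,w)$ and $\Gamma^*(\chi,w^*)$ by the Cauchy--Schwarz inequality, and we note that $\Gamma(u)\le C\varepsilon^2(w^2+\Gamma(w))$. The function $\Phi=\Gamma(u)+\rho^2+r^2$ then satisfies
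$$
\Phi\le C\1_D\Big[\varepsilon^2\big(w^2+(w^*)^2+\Gamma(w)+\Gamma^*(w^*)\big)+m_0^2\Big].
$$
Both $\Gamma(v)$ and $\Gamma^*(v)$ are at most $C\|\nabla v\|_\infty^2$. So \eqref{pot1} and the assumption $\beta\ge1$ give
\begin{equation}\label{Phi1}
\|\Phi\|_\infty\le Cs^2h^{2\beta-2}\le Cs^2 .
\end{equation}
From \eqref{pot2} and \eqref{hT} we get
\begin{equation}\label{Phi2}
\int\Phi\le C\varepsilon^2\big(h^dG(h)+h^{2d}\big)\le Cs^2\frac{h^{2\beta+d}}{G(h)}=\frac{Cs^2}T .
\end{equation}

\vskip5pt
{\it Step 2: the alternative.} Let $\pi_1(dy)=\pi_0(dy)+\rho(y)dy$, whose density on $D$ is $\mu_1=\mu_0+\rho$. For $y\notin D$ we keep the parameter $\vt_0$. For $y\in D$ we define $\vt_1$ by
\begin{equation}\label{alt}
\begin{split}
\mu_1\theta_1&=\mu_0\theta_0+a^T\nabla u,\\
\mu_1(\kappa_1-1)&=\mu_0(\kappa_0-1)+\Delta_zu,\\
\mu_1(y)\,n_1(y,\cdot)&=\mu_0(y)\,n_0(y,\cdot)+r(y)\,\eta .
\end{split}
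\end{equation}
For small $s$, \eqref{rho} shows that $\pi_1$ is a probability measure, that $\mu_1\ge1/(2K_0)$ on $D$, and that $\|\mu_1\|_\beta\le2K_0$. By {\bf R1} and \eqref{Phi1}, the kernel $n_1$ is nonnegative. On $D$ we have
$$
\theta_1-\theta_0=\frac{a^T\nabla u-\rho\theta_0}{\mu_1},\qquad\kappa_1-\kappa_0=\frac{\Delta_zu-\rho(\kappa_0-1)}{\mu_1},
$$
and
$$
\frac{dn_1}{dn_0}-1=\frac1{\mu_1}\Big(r\frac{d\eta}{dn_0}-\rho\Big),\qquad\text{where }\frac{d\eta}{dn_0}\le\frac1{c_0}.
$$
Consequently $|\kappa_1-\kappa_0|\le Cs$ and
\begin{equation}\label{IPhi}
I_{\vt_1|\vt_0}\le C\Phi .
\end{equation}
For small $s$ it follows that $\vt_1\in\cP(2K_0)$ and $\|I_{\vt_1|\vt_0}\|_\infty\le\delta$.

\vskip5pt
{\it Step 3: invariance.} Let $v\in\cD$. By \eqref{alt}, \eqref{key} and $\int r=0$,
$$
\pi_1(L_{\vt_1}v)-\pi_0(L_{\vt_0}v)=\langle\rho,Lv\rangle+\int\Gamma(u,v)+\int r(y)\big(\eta(v)-v(y)\big)dy=0 .
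$$
Stationarity gives $\pi_0(L_{\vt_0}v)=0$. By Lemma \ref{inv}, $\pi_1$ is invariant for the parameter $\vt_1$.

\vskip5pt
{\it Step 4: mixing.} We use the classical stability argument for geometric ergodicity \cite{Kar}. For a signed measure $\sigma$, put $\|\sigma\|_*=|\sigma|(\sqrt V)$. By {\bf R2} and the Cauchy--Schwarz inequality,
$$
\|Q^{\vt_0}_k(y,\cdot)-\pi_0\|_*\le Ce^{-ck/2}\sqrt{V(y)} .
$$
Fix $k\ge1$ such that the right side is at most $\frac14\sqrt{V(y)}$. By Lemma \ref{gir}, \eqref{Phi1} and \eqref{IPhi},
$$
\|Q^{\vt_1}_k(y,\cdot)-Q^{\vt_0}_k(y,\cdot)\|_*\le\big(e^{Cks^2}-1\big)^{1/2}\big(Q^{\vt_0}_kV(y)\big)^{1/2}.
$$
Since $Q^{\vt_0}_kV\le CV$, this too is at most $\frac14\sqrt{V(y)}$ for small $s$. Hence $\|\sigma Q^{\vt_1}_k\|_*\le\frac12\|\sigma\|_*$ whenever $\sigma$ has total mass zero. Iterating, we get for $y\in D$
$$
\|Q^{\vt_1}_{ik}(y,\cdot)-\pi_1\|\le2^{-i}\big(\sqrt{V(y)}+\pi_1(\sqrt V)\big)\le C2^{-i}.
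$$
The total variation distance is nonincreasing in time, so the series in \eqref{class} is at most $2Ck$. We have shown that $\vt_0$ and $\vt_1$ belong to $\Sigma_\delta$, for a constant $K_1$ which depends neither on $T$ nor on $\delta$.

\vskip5pt
{\it Step 5: conclusion.} Fix $s$ as small as required above. By Lemma \ref{gir}, \eqref{IPhi} and \eqref{Phi2}, the Kullback divergence of the stationary laws on $[0,T]$ satisfies
$$
KL(\PP^{\vt_1},\PP^{\vt_0})\le\int_D\frac{\rho^2}{\mu_0}+T\int_DI_{\vt_1|\vt_0}\,\mu_1\le Cs^2 .
$$
By \cite[Theorem 2.2]{Tsy}, every test between the two laws errs with probability at least $\frac14e^{-Cs^2}$ under one of them. Every estimator therefore has a risk of at least $\frac1{16}e^{-Cs^2}\rho(x)^2$ at $\vt_0$ or at $\vt_1$. We conclude by \eqref{rho}. \qed

\subsection{Proof of Theorem \ref{main}}

Apply Theorem \ref{lower} to the parameter given by Proposition \ref{exist}. Together with Theorem \ref{upper}, it shows that $\cR_T(\beta,K)\asymp h_T^{2\beta}$ for every $K\ge K_1$. By \eqref{hT} and Proposition \ref{hit}, for any $\vt\in\Sigma(\beta,K)$,
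$$
T\,\cR_T(\beta,K)\asymp\frac{G(h_T)}{h_T^d}\asymp\frac1{p_\vt(h_T)} .
$$
As $T\to\infty$, $p_\vt(h_T)$ tends to $p_\vt(0)$. So (i) holds if $p_\vt(0)>0$, and $T\,\cR_T(\beta,K)\to\infty$ otherwise. The condition $p_\vt(0)>0$ is equivalent to (ii) by Proposition \ref{hit}, and to (iii) by stationarity. \qed

\subsection{Proof of Theorem \ref{examples}}

We have to find the order of $G(h)$ as $h\to0$. Besides Remark \ref{local}, we use the following two tools. The second is classical.

\begin{lemma}\label{tools}
\begin{enumerate}
\item[\textnormal{(1)}] Let $L'$ be another generator satisfying {\bf A1}--{\bf A2}, with sojourn time $G'$. If $|\langle(L-L')v,v'\rangle|\le C\|v\|_L\|v'\|_{L'}$ for all $v,v'\in\cD$, then $G\asymp G'$.
\item[\textnormal{(2)}] If $\xi-x$ is a L\'evy process, with $\E e^{i\zeta\cdot(\xi_t-x)}=e^{-t\psi(\zeta)}$ and with large jumps allowed, then
$$
G(h)\asymp h^d\int_{|\zeta|\le1/h}\operatorname{Re}\frac1{1+\psi(\zeta)}\,d\zeta .
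$$
\end{enumerate}
\end{lemma}

\begin{proof}
(1) With a common $\lambda$, let $v=U^Lg_h$ and $v'=U^{(L')^*}g_h$. Put $E=\langle g_h,v\rangle$ and $E'=\langle g_h,v'\rangle$. Then $E-E'=\langle(L-L')v,v'\rangle$, so \eqref{pot2} gives $|E-E'|\le C\sqrt{EE'}$. Hence $E\asymp E'$, that is, $G\asymp G'$.

(2) Let $k$ be continuous and even, and let $k$ and its Fourier transform $\hat k$ be nonnegative and integrable. Then
$$
\int_0^\infty e^{-t}\,\E\,k\Big(\frac{\xi_t-x}h\Big)dt=\Big(\frac h{2\pi}\Big)^d\int\hat k(h\zeta)\operatorname{Re}\frac1{1+\psi(\zeta)}\,d\zeta .
$$
Take $k=f*f$, where $f\ge0$ is a smooth even bump supported in the ball of radius $\frac12$. Then $k$ is supported in the unit ball and $\hat k\ge c$ on that ball. The left side is at most $CG(h)$ by Lemma \ref{comp}, which gives the lower bound on $G$. Exchanging $k$ and $\hat k$ gives the upper bound.
\end{proof}

{\it Case} (a). By Remark \ref{local}, we may assume that $b$ is bounded and that $aa^T$ is uniformly elliptic. Then $\|v\|_L\ge c\|v\|_{H^1}$. We claim that $|\langle Lv,v'\rangle|\le C\|v\|_{H^1}\|v'\|_{H^1}$. For the differential part of $L$, this is an integration by parts. For the jumps, put $f=v'\gamma z$. Taylor's formula and a change of variables give
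$$
\langle\Delta_zv-\gamma z\cdot\nabla v,v'\rangle=\int_0^1\!\!\int\nabla v\cdot\big[(f\circ\phi_{tz}^{-1})\det\nabla\phi_{tz}^{-1}-f\big]\,dy\,dt .
$$
The $L^2$ norm of the bracket is at most $C|z|\|f\|_{H^1}\le C|z|^2\|v'\|_{H^1}$, and the claim follows. Lemma \ref{tools}, with $L'$ the generator of Brownian motion, now gives $G(h)\asymp h^d\int_{|\zeta|\le1/h}(1+|\zeta|^2)^{-1}d\zeta$. This is of order $h$, $h^2\log\frac1h$ and $h^2$ for $d=1$, $d=2$ and $d\ge3$ respectively.

\vskip5pt
{\it Case} (b). Here $Lv=b_0\cdot\nabla v+\int\Delta_zv\,F(dz)$. By Remark \ref{local}, we may assume that $b_0$ is bounded and that $e_0\cdot b_0\ge c_1>0$ everywhere, for a unit vector $e_0$. After shrinking the support of $F$, we may also assume that $2\|\gamma\|_\infty\int|z|F(dz)\le c_1/2$.

Let $k\in C_c^\infty(\R)$ satisfy $k\ge\1_{[-1,1]}$, and put $k_s(y)=k((e_0\cdot y-s)/h)$. Let $S$ be the supremum of $\E\int_0^1k_s(\xi_t)dt$ over $s\in\R$ and over all starting points. The function $v_s=\int_s^\infty k_t\,dt$ lies between $0$ and $Ch$, and
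$$
Lv_s\ge c_1k_s-\int F(dz)\int_{|t|\le\|\gamma\|_\infty|z|}k_{s+t}\,dt .
$$
Dynkin's formula gives $c_1S\le Ch+c_1S/2$. Hence $G(h)\le S\le Ch$. Conversely, $\E\sup_{s\le t}|\xi_s-x|\le Ct$. So $\xi$ stays in $B_h$ up to time $ch$ with probability at least $\frac12$, and $G(h)\asymp h$.

\vskip5pt
{\it Case} (c). By Plancherel's formula, $\|\cdot\|_L$ is equivalent to the norm of $H^{\alpha/2}$.

Let $\alpha\ge1$. By Remark \ref{local}, we may assume that the drift differs from any given constant by a vector field $f\in C_c^\infty$. We have
\begin{equation}\label{half}
|\langle f\cdot\nabla v,v'\rangle|\le\|\nabla v\|_{H^{-1/2}}\|fv'\|_{H^{1/2}}\le C\|v\|_{H^{1/2}}\|v'\|_{H^{1/2}} .
\end{equation}
By Lemma \ref{tools}(1), we may thus replace $\xi-x$ by the stable process itself, with any centring. Except in the asymmetric Cauchy case we take it strictly stable, and then $\operatorname{Re}(1+\psi)^{-1}\asymp(1+|\zeta|)^{-\alpha}$. By Lemma \ref{tools}(2), $G(h)$ is of order $h$ if $d=1<\alpha$, of order $h\log\frac1h$ if $d=1=\alpha$, and of order $h^\alpha$ if $\alpha<d$. In the asymmetric Cauchy case, $\psi(\zeta)=c|\zeta|(1+ic'\sgn(\zeta)\log|\zeta|)$ with $c'\ne0$. Then $\operatorname{Re}(1+\psi)^{-1}\asymp(|\zeta|\log^2|\zeta|)^{-1}$ at infinity. This is integrable, so $G(h)\asymp h$.

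Let $\alpha<1$ and $b_0(x)=0$. By \eqref{pot2}, $\langle g_h,w\rangle\le C\|g_h\|_{H^{-\alpha/2}}\langle g_h,w\rangle^{1/2}$. Since $\alpha<d$, this gives
$$
h^dG(h)\le C\|g_h\|^2_{H^{-\alpha/2}}\le Ch^{d+\alpha}.
$$
For the converse, restore the large jumps, so that $d\xi_t=b_0(\xi_t)dt+dZ_t$ with $Z$ strictly stable. As $|b_0(y)|\le C|y-x|$, Gronwall's lemma gives $\sup_{s\le t}|\xi_s-x|\le C\sup_{s\le t}|Z_s|$ for $t\le1$. By scaling, $\xi$ stays in $B_h$ up to time $ch^\alpha$ with probability at least $\frac12$. Hence $G(h)\asymp h^\alpha$.

\vskip5pt
{\it Case} (d). Now $\|v\|_L^2\asymp\int\|v(y_1,\cdot)\|^2_{H^{\alpha/2}}dy_1$. By Remark \ref{local}, Lemma \ref{tools}(1) and \eqref{half} in the variable $y_2$, we may take $b_2=0$. With the large jumps restored, $\xi_t-x$ has the law of
$$
\big(x_2t+t^{1+1/\alpha}U_1,\ t^{1/\alpha}U_2\big),\qquad U=(U_1,U_2)=\Big(\int_0^1Z_s\,ds,\ Z_1\Big).
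$$
The characteristic function of $U$ is $\exp(-c\int_0^1|s\zeta_1+\zeta_2|^\alpha ds)$, which is positive and integrable. So $U$ has a bounded continuous density $q$ with $q(0)>0$. In law, $U$ is the sum of two independent copies of $2^{-1/\alpha}U$. Therefore
$$
q(y)\le C\,\PP(|U_1|\ge c|y_1|)\le C|y_1|^{-\alpha}.
$$
Write $P_t=\PP(\xi_t\in B_h)$. Since $U_2$ and $U$ have bounded densities,
\begin{equation}\label{Pt}
P_t\le C\min\big(ht^{-1/\alpha},\,h^2t^{-1-2/\alpha}\big).
\end{equation}

Suppose that $x_2=0$. The two terms in \eqref{Pt} are equal at $t_*=h^{\alpha/(\alpha+1)}$, and integration gives $G(h)\le Ch^{2\alpha/(\alpha+1)}$. For $Ct_*\le t\le1$, the event $\{\xi_t\in B_h\}$ says that $U$ lies in an ellipse on which $q\ge c$. So $P_t\ge ch^2t^{-1-2/\alpha}$ in this range, and $G(h)\asymp h^{2\alpha/(\alpha+1)}$.

Suppose that $x_2\ne0$. By \eqref{Pt}, the times $t\le2h/|x_2|$ contribute at most $Ch^{2-1/\alpha}$ to $G(h)$. At later times, $\xi_t\in B_h$ forces $|U_1|\ge|x_2|t^{-1/\alpha}/2$, so the bound on $q$ gives $P_t\le Ch^2t^{-2/\alpha}$. These times contribute $O(h^{3-2/\alpha}\log\frac1h)$, which is negligible because $\alpha>1$. Finally, let $h/4\le|x_2|t\le h/2$. For small $h$, the event $\{\xi_t\in B_h\}$ contains $\{|U_1|\le c,\ |U_2|\le ht^{-1/\alpha}/4\}$, whose probability is at least $ch^{1-1/\alpha}$. Hence $G(h)\asymp h^{2-1/\alpha}$.

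\vskip5pt
In each case, the stated rate follows from \eqref{hT} and Theorem \ref{main}. \qed

\begin{thebibliography}{99}

\bibitem{Amo} C. Amorino. Rate of estimation for the stationary distribution of jump-processes over anisotropic H\"older classes. arXiv:2011.11994.

\bibitem{ADGL} C. Amorino, C. Dion-Blanc, A. Gloter and S. Lemler. Nonparametric estimation of the stationary density for Hawkes-diffusion systems with known and unknown intensity. arXiv:2412.08386.

\bibitem{AG1} C. Amorino and A. Gloter. Invariant density adaptive estimation for ergodic jump diffusion processes over anisotropic classes. arXiv:2001.07422.

\bibitem{AG2} C. Amorino and A. Gloter. Minimax rate of estimation for invariant densities associated to continuous stochastic differential equations over anisotropic H\"older classes. arXiv:2110.02774.

\bibitem{AN} C. Amorino and E. Nualart. Optimal convergence rates for the invariant density estimation of jump-diffusion processes. arXiv:2101.08548.

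\bibitem{BB} D. Blanke and D. Bosq. A family of minimax rates for density estimators in continuous time. \emph{Stochastic Anal. Appl.} 18 (2000).

\bibitem{BD} D. Bosq and Yu. Davydov. Local time and density estimation in continuous time. \emph{Math. Methods Statist.} 8 (1999).

\bibitem{CL} J. V. Castellana and M. R. Leadbetter. On smoothed probability density estimation for stationary processes. \emph{Stochastic Process. Appl.} 21 (1986).

\bibitem{CM} F. Comte and F. Merlev\`ede. Super optimal rates for nonparametric density estimation via projection estimators. \emph{Stochastic Process. Appl.} 115 (2005).

\bibitem{DR} A. Dalalyan and M. Rei\ss. Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. \emph{Probab. Theory Related Fields} 137 (2007).

\bibitem{DGY} S. Delattre, A. Gloter and N. Yoshida. Rate of estimation for the stationary distribution of stochastic damping Hamiltonian systems with continuous observations. arXiv:2001.10423.

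\bibitem{DST} N. Dexheimer, C. Strauch and L. Trottner. Mixing it up: a general framework for Markovian statistics. arXiv:2011.00308.

\bibitem{DV} M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Comm. Pure Appl. Math.} 28 (1975).

\bibitem{EK} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, second edition. Springer, 2003.

\bibitem{Kar} N. V. Kartashov. \emph{Strong Stable Markov Chains}. VSP, 1996.

\bibitem{Kes} H. Kesten. Hitting probabilities of single points for processes with stationary independent increments. \emph{Mem. Amer. Math. Soc.} 93 (1969).

\bibitem{Kun} H. Kunita. \emph{Stochastic Flows and Jump-Diffusions}. Springer, 2019.

\bibitem{Kut} Yu. A. Kutoyants. \emph{Statistical Inference for Ergodic Diffusion Processes}. Springer, 2004.

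\bibitem{PS} S. C. Port and C. J. Stone. The asymmetric Cauchy processes on the line. \emph{Ann. Math. Statist.} 40 (1969).

\bibitem{Str} C. Strauch. Adaptive invariant density estimation for ergodic diffusions over anisotropic classes. \emph{Ann. Statist.} 46 (2018).

\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
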